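# Worst-Case Size of Finite Bisimulations for Contractive Polytopic Difference Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large a bisimulation quotient must be when the $m$ modes of a switched linear system in $\mathbb R^n$ are replaced by their convex hull. We assume a common polyhedral Lyapunov function, a working set made of $N$ Lyapunov slices around an absorbing target set, and observed polytopes with at most $p$ facets in total. For fixed $m,n\ge2$ and all sufficiently large $p$ and $N$, we show that the smallest quotient has $p^{\Theta(q^N)}$ states in the worst case, where $q=\min(m,n)$. The switched system itself needs only $2^{O(N)}$ states. Doubly exponential growth already occurs for one fixed pair of $2\times2$ matrices with fixed, suitably placed regions, even if only classes with nonempty interior are counted. In contrast, $2^{O(N)}$ states always suffice to preserve linear-time properties when $m,n,p$ are fixed.

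## I. INTRODUCTION

Finite abstractions make it possible to check a dynamical system against temporal logic specifications by graph algorithms. Bisimulation quotients are attractive for this purpose because the answers they give are exact. Their usefulness depends on their size.

Aydin Gol, Ding, Lazar and Belta [1], [2], extending [3], showed that a switched linear system with a polyhedral Lyapunov function has a finite bisimulation between any two sublevel sets. They cut this set into $N$ slices and refine one slice at a time by polytopic operations. Their hypothesis is convex in the matrices, and the contractivity result they use [1, Prop. II.1] is stated for a polyhedral set of matrices. This suggests extending the construction to the convex hull of the modes, which is the standard model of time-varying parametric uncertainty.

In this paper, we determine the cost of this extension. Fix the dimension $n\geq 2$ and the number of modes $m\ge2$, let $q=\min(m,n)$, and let $p$ bound the number of observed facets.

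- A finite quotient always exists, and it has at most $p^{O(q^N)}$ states (Thm. IV.1).
- For large $p$ and $N$, some instances need $p^{\Omega(q^N)}$ states. For each $\varepsilon\in(0,1/2]$, one system with fixed regions needs $p^{\Omega(q^{(1-\varepsilon)N})}$ states for all large $N$ (Thm. V.1).
- Even in the plane, there may be no finite bisimulation with semi-linear classes (Example V.1).

Thus convexification, which has no effect on stability, adds one exponential to the worst-case size, whichever algorithm is used.

Sizes of bisimulations were studied in [5] for continuous-time Pfaffian systems. Approximate bisimulations of switched systems [4] give up exactness and use a grid. Real quantifier elimination is doubly exponential [6], but that lower bound uses specially designed formulas, whereas every quantifier here ranges over one step of the same contractive inclusion. General elimination theorems [7] give a doubly exponential upper bound for our problem, but do not identify the base $q$. We are not aware of an earlier lower bound for this class of systems.

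The work closest to our lower bound is that of Cooper and Walters [8]. They used incidence geometry to show that repeatedly joining points and intersecting lines produces doubly exponentially many points, with a gap between their lower and upper bases. We realize a related point–hyperplane process inside a linear inclusion and obtain the exact base from a variant of Beck's theorem [9]. For the upper bound, we combine a standard critical value argument with approximation by compact subsets, an idea used for other purposes in [10].

Sec. II collects the tools and Sec. III states the problem. The upper and lower bounds are proved in Secs. IV and V. Sec. VI treats linear-time specifications, and Sec. VII concludes.

## II. PRELIMINARIES

We write $\overline U$ and $\partial U$ for the closure and boundary of a set $U$, and $\|\cdot\|$ for the infinity norm.

### A. Transition systems and bisimulations

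Consider a transition system with observations and unlabelled transitions. An equivalence relation $\sim$ on its states is a *bisimulation* if related states have the same observation and, whenever $x\sim x'$ and $x\to y$, there is $y'\sim y$ with $x'\to y'$. The coarsest bisimulation is called *bisimilarity*. Two states are bisimilar exactly when they have the same observation and their successor sets meet the same bisimilarity classes. The number of these classes is the least number of states of any bisimilar system.

### B. Algebraic and combinatorial tools

We use the following known facts.

**(F1)** [7], [11]. Projections of semialgebraic sets are semialgebraic, and every semialgebraic relation has a semialgebraic selection. Given finitely many semialgebraic subsets of $\mathbb R^n$ and semialgebraic maps on them, $\mathbb R^n$ has a finite partition into semialgebraic *strata* such that:

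- each given set is a union of strata;
- each map is continuous on each stratum in its domain;
- for each stratum $Z$, the set $\overline Z\setminus Z$ is covered by strata of smaller dimension.

**(F2)** [12]. If $Q\neq0$ is a real polynomial of degree at most $d$, where $d\ge1$, then $\{Q\ne0\}\subseteq\mathbb R^n$ has at most $(3d)^{n+1}$ connected components. This is Milnor's bound applied to $sQ(x)=1$.

**(F3)** [13]. Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. Then $\deg(Y\cap Y')\le\deg Y\deg Y'$. The closure of a linear image of $Y$ has degree at most $\deg Y$. If $Y$ is a proper subset of the ambient space, some nonzero polynomial of degree at most $\deg Y$ vanishes on it.

**(F4)** [14]. Given at most $K$ points in the plane, $O(K^2/s^3+K/s)$ lines contain at least $s\ge2$ of them. By generic projection, the same holds in any real projective space. Summing over dyadic $s$ shows that $O(K^2/\ell+\beta K^2)$ pairs of points span lines containing between $\ell$ and $\beta K$ points.

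## III. PROBLEM FORMULATION

We consider the difference inclusion

$$x_{k+1}\in F(x_k),\qquad F(x):=\operatorname{conv}\{A_1x,\dots,A_mx\}, \tag{1}$$

where $x_k\in\mathbb R^n$ and $m,n\ge2$. We set $q:=\min(m,n)$ and $\operatorname{Pre}(W):=\{x\mid F(x)\cap W\ne\emptyset\}$. The operator $\operatorname{Pre}$ maps open sets to open sets and closed sets to closed sets.

The remaining data are as in [1]. A function $V(x)=\|Lx\|$, with $L$ of full column rank, satisfies $V(A_ix)\le\rho V(x)$ for all $i,x$ and some $\rho\in(0,1)$. By convexity, $V\le\rho V(x)$ on $F(x)$. The target set is $\mathcal D=\{V\le\Gamma_{\mathcal D}\}$ and the working set is $\mathcal X=\{V\le\Gamma_{\mathcal X}\}$, where $0<\Gamma_{\mathcal D}<\Gamma_{\mathcal X}$. The *number of slices* $N$ is the least integer with $\rho^{-N}\Gamma_{\mathcal D}\ge\Gamma_{\mathcal X}$.

The *regions* are pairwise disjoint, full-dimensional, compact polytopes in $\mathcal X\setminus\mathcal D$. Together with $\mathcal D$, they have at most $p$ facets.

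**Example III.1.** Let

$$A_1=\frac1{36}\begin{pmatrix}17&1\\-1&17\end{pmatrix},\qquad A_2=\frac1{36}\begin{pmatrix}-1&-17\\17&-1\end{pmatrix}.$$

These commuting scaled rotations satisfy the assumptions with $L=I$ and $\rho=1/2$.

**Definition III.1.** The *embedding transition system* has transitions $x\to y$ for $x\notin\mathcal D$ and $y\in F(x)$, and $x\to x$ for $x\in\mathcal D$. The observation of a state records whether it lies in $\mathcal D$, in a region (and in which one), or in neither.

This is the arbitrary switching semantics of [1, Sec. V-B], applied to (1). We take $\mathbb R^n$ as the state set. Since $\mathcal X$ is invariant, restricting to $\mathcal X$ does not change which of its states are bisimilar.

**Problem III.1.** Given $n,m,p,N$, find the largest possible number of bisimilarity classes in $\mathcal X$.

**Remark III.1.** For the switched system, the class of a state is determined by its position relative to the preimages of the facet hyperplanes under products of at most $N$ modes. There are at most $pm^{N+1}$ such hyperplanes, and hence $O((pm^{N+1})^n)$ classes.

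## IV. BOUNDING THE BISIMULATION QUOTIENT

The main idea is to separate compact subsets of the classes by a hypersurface, without describing the classes themselves. This lets us work with open sets, whose predecessors are controlled by a single polynomial.

**Definition IV.1.** A finite semialgebraic partition $\mathcal C$ of $\mathbb R^n$ is *$d$-separable* if the following holds. For any compact sets $K_C\subseteq C$, $C\in\mathcal C$, there are pairwise disjoint open sets $U_C\supseteq K_C$ and a nonzero polynomial $Q$ of degree at most $d$ that vanishes on every $\partial U_C$.

Each nonempty $U_C$ contains a component of $\{Q\neq0\}$. By (F2), a $d$-separable partition therefore has at most $(3d)^{n+1}$ classes. Intersecting the open sets shows that the common refinement of a $d$-separable and a $d'$-separable partition is $(d+d')$-separable.

**Proposition IV.1.** Let $Q$ have degree at most $d$, with $Q(0)\ne0$. There is a nonzero polynomial of degree at most $\binom mq(2d+q)^q$ that vanishes on $\partial\operatorname{Pre}(W)$ for every open set $W$ with $\partial W\subseteq\{Q=0\}$.

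*Proof.* For a set $I$ of $q$ modes, let $\operatorname{Pre}_I$ be the predecessor operator of their convex hull. We first show that

$$\partial\operatorname{Pre}(W)\subseteq\bigcup_{|I|=q}\ \bigcup_{W'}\partial\operatorname{Pre}_I(W'), \tag{2}$$

where $W'$ ranges over the components of $W$. These components are open and have their boundaries in $\{Q=0\}$, so there are finitely many by (F2). We may therefore assume that $W$ is connected. If $m\le n$, then (2) is trivial.

Let $m>n$ and $x_0\in\partial\operatorname{Pre}(W)$, so that $F(x_0)\cap W=\emptyset$. Fix $y\in W$. For $x$ near $x_0$ we have $y\notin F(x)$. If such an $F(x)$ meets $W$, then so does $\partial F(x)$, by connectedness. By Carathéodory's theorem in a supporting hyperplane, each point of $\partial F(x)$ is a convex combination of $n$ of the points $A_ix$. Thus $x_0$ lies in the closure of some $\operatorname{Pre}_I(W)$ but not in that set. This proves (2).

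Now fix $I$. Parametrize the simplex $\Delta$ of convex weights $(\lambda_i)_{i\in I}$ by $q-1$ of the weights, and put

$$A(\lambda)=\sum_{i\in I}\lambda_iA_i,\qquad \varphi(x,\lambda)=Q(A(\lambda)x)\prod_{i\in I}\lambda_i .$$

The $q$ equations $s=\varphi$ and $\nabla_\lambda\varphi=0$ define a complex algebraic set of degree at most $(2d+q)^q$. A polynomial has finitely many critical values, so the projection of this set to the $(x,s)$-space has dimension at most $n$. By (F3), a nonzero polynomial $T(x,s)$ of degree at most $(2d+q)^q$ vanishes on the projection.

Replace $T$ by its real or imaginary part, whichever is nonzero, and divide by the highest possible power of $s$. Then $T(\cdot,0)\not\equiv0$. For real $x$, we still have $T(x,s)=0$ whenever $s\neq0$ is the value of $\varphi(x,\cdot)$ at a real critical point. Note that $T$ does not depend on $W$.

Define

$$\mu(x)=\max_{\lambda\in\Delta}|\varphi(x,\lambda)|\,\mathbf 1_W(A(\lambda)x).$$

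Since $Q$ vanishes on $\partial W$, the function $\mu$ is continuous. If $\mu(x)>0$, a maximizer is interior to $\Delta$ and is a critical point of $\varphi(x,\cdot)$. Hence $T(x,\mu(x))\,T(x,-\mu(x))=0$.

Since $Q(0)\ne0$, we have $\varphi(x,\cdot)\not\equiv0$ for a dense set of $x$. At every such point of the open set $\operatorname{Pre}_I(W)$, we have $\mu>0$. A point $x_0\in\partial\operatorname{Pre}_I(W)$ is therefore a limit of points with $\mu>0$, while $\mu(x_0)=0$. It follows that $T(x_0,0)=0$. By (2), the product of the polynomials $T(\cdot,0)$ over all $I$ has the required property. ∎

Let $F^*\mathcal C$ be the partition that groups the states $x$ according to the set of classes of $\mathcal C$ met by $F(x)$. It is semialgebraic by (F1).

**Proposition IV.2.** If $\mathcal C$ is $d$-separable with $d\geq1$, then $F^*\mathcal C$ is $c_0d^q$-separable, where $c_0\ge2$ depends only on $m,n$.

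*Proof.* For each $S\subseteq\mathcal C$, let $K_S$ be a compact, possibly empty, set of states $x$ for which $F(x)$ meets exactly the classes in $S$. Put $Y_S=F(K_S)$, which is compact.

*Step 1.* We claim that any compact sets $B_C\subseteq C$ have open neighborhoods $U_C$ such that

$$\overline{U_C}\cap Y_S=\emptyset\quad\text{whenever }C\notin S, \tag{3}$$

and such that one nonzero polynomial of degree at most $(n+1)d$ vanishes on all $\partial U_C$.

Take a stratification refining $\mathcal C$. For $k=0,\dots,n$, we construct a disjoint open family $(U^k_C)_C$. We maintain the property that

$$O_S^k:=\bigcup_{i<k}\bigcup_{C\in S}U_C^i$$

contains all points of $Y_S$ on strata of dimension less than $k$.

Given this property, for each $k$-dimensional stratum $Z$ the set $(Y_S\cap Z)\setminus O_S^k$ equals $(Y_S\cap\overline Z)\setminus O_S^k$, and so it is compact. Add these sets, for all $S$ and all $k$-dimensional $Z\subseteq C$, to $B_C$. Apply Definition IV.1 to the resulting compact sets to obtain $(U_C^k)_C$. Since $Y_S$ meets only classes in $S$, the property holds for $k+1$.

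Set $U_C=\bigcap_kU_C^k$. If $C\notin S$, then $U_C$ misses the open set $O_S^{n+1}\supseteq Y_S$. This proves the claim.

*Step 2.* Let $K^C=\bigcup_{S\ni C}K_S$, a compact subset of $\operatorname{Pre}(C)$. By (F1), choose semialgebraic maps $w_C$ on $\operatorname{Pre}(C)$ with $w_C(x)\in F(x)\cap C$, and a new stratification adapted to these maps.

For $k=0,\dots,n$, we construct open sets $W_C^k$. We maintain the property that $G_C^k:=\bigcup_{i<k}\operatorname{Pre}(W_C^i)$ contains all points of $K^C$ on strata of dimension less than $k$. As before,

$$B_C=\bigcup_{\dim Z=k}w_C\big((K^C\cap Z)\setminus G_C^k\big)$$

is then a compact subset of $C$. Let $W_C^k$ be its neighborhood from Step 1. The property then holds for $k+1$.

The sets $W_C=\bigcup_kW_C^k$ satisfy (3) and $K^C\subseteq\operatorname{Pre}(W_C)$. A nonzero polynomial $Q$ of degree at most $(n+1)^2d$ vanishes on their boundaries. By compactness of $Y_S$ and $K^C$, both conditions survive a small common translation of the sets $W_C$. We may thus assume $Q(0)\ne0$.

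*Step 3.* The open sets

$$U_S=\bigcap_{C\in S}\operatorname{Pre}(W_C)\ \setminus\ \bigcup_{C\notin S}\overline{\operatorname{Pre}(W_C)}$$

are pairwise disjoint. We have $K_S\subseteq U_S$, by Step 2 and the inclusion $\overline{\operatorname{Pre}(W_C)}\subseteq\operatorname{Pre}(\overline{W_C})$. Their boundaries lie in $\bigcup_C\partial\operatorname{Pre}(W_C)$, so Prop. IV.1 completes the proof. ∎

**Theorem IV.1.** For every instance of Sec. III, the bisimilarity classes in $\mathcal X$ are semialgebraic, and there are at most $p^{c_+q^N}$ of them, where $c_+$ depends only on $m,n$.

*Proof.* Let $\mathcal C_0$ be the partition by observations. Moving all facets slightly outward shows that it is $p$-separable. Let $\mathcal C_{j+1}$ be the common refinement of $\mathcal C_0$ and $F^*\mathcal C_j$.

Two states of $\{V\le\rho^{-j}\Gamma_{\mathcal D}\}$ in the same class of $\mathcal C_j$ are bisimilar. Indeed, if $j=0$, both lie in $\mathcal D$. If $j>0$, either both lie in $\mathcal D$, or they have the same observation and their successors match by induction. Hence $\mathcal C_N$ refines bisimilarity on $\mathcal X$.

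By Prop. IV.2, $\mathcal C_j$ is $d_j$-separable, where $d_0=p$ and $d_{j+1}=p+c_0d_j^q\le c_1d_j^q$ with $c_1=c_0+1$. Since $q\ge2$, we get $c_1d_{j+1}\le(c_1d_j)^q$. Therefore

$$|\mathcal C_N|\le(3d_N)^{n+1}\le(c_1p)^{(n+1)q^N}.\qquad∎$$

## V. ATTAINING THE BOUND

We take $m=n$ until the end of the proof of Thm. V.1. The construction rests on the following observation. Suppose that $n$ states each form a bisimilarity class on their own, and that they have exactly one common predecessor. Then this predecessor also forms a class on its own. We arrange for each application of this rule to raise the number of such states essentially to the $n$-th power.

### A. Counting hyperplanes and vertices

The first statement is a version of Beck's theorem [9] with one point taken from each of $n$ sets. We include a proof of this form.

**Proposition V.1.** There are $\beta,\gamma\in(0,1)$, depending only on $n$, with the following property. Let $P_0,\dots,P_{n-1}\subset\mathbb R^n$ have $M$ points each, and suppose that no hyperplane contains more than $\beta M$ points of any $P_i$. Then the tuples in $P_0\times\dots\times P_{n-1}$ span at least $\gamma M^n$ distinct hyperplanes.

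*Proof.* Let $P=\bigcup_iP_i$ and $K=|P|$, so that $M\le K\le nM$. Every hyperplane contains at most $n\beta K$ points of $P$. In particular, $1\le n\beta K$. Call a tuple *$k$-good* if it is affinely independent and its affine hull contains at most $k$ points of $P$.

We claim that, for $1\le j\le n$ and $\theta>0$, there is $k=k(n,j,\theta)$ such that all but $\theta K^j$ tuples in $P^j$ are $k$-good, provided that $\beta$ is small in terms of $n,j,\theta$. For $j=1$, take $k=1$.

For $j\ge2$, let $k_0=k(n,j-1,\theta/4)$. Write a $j$-tuple as $(e,y,y')$ with $e\in P^{j-2}$. After discarding $\theta K^j/2$ tuples, we may assume that both $(e,y)$ and $(e,y')$ are $k_0$-good.

Fix $e$ and project $P\setminus\operatorname{aff}(e)$ from $\operatorname{aff}(e)$ to a projective space. For $j=2$, use the identity. Give each image point a weight equal to its number of preimages. The images of $y,y'$ have weight at most $k_0$, and every line has total weight at most $n\beta K$. For parameters $\ell$ and $w\ge k_0$, discard three kinds of pairs $(y,y')$:

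1. Pairs with equal images. There are at most $k_0K\le k_0n\beta K^2$.
2. Pairs whose line contains more than $\ell$ image points. By (F4), there are $O(k_0^2(1/\ell+n\beta)K^2)$.
3. Other pairs whose line contains a point of weight greater than $w$. There are at most $K/w$ such points. That point and $y$ determine the line, which leaves at most $\ell k_0$ choices for $y'$. This gives at most $\ell k_0K^2/w$ pairs.

Choose $\ell$ large, then $w$ large, and $\beta$ small, so that these counts total at most $\theta K^2/2$. Every remaining tuple is $(k_0+\ell w)$-good. This proves the claim.

Take $j=n$ and $\theta=1/(2n^n)$. Then at least $M^n/2$ tuples of the product are $k$-good, and at most $k^n$ of them span any one hyperplane. ∎

**Proposition V.2.** Given $K$ hyperplanes in $\mathbb R^n$, call a point a *vertex* if it is the only common point of some $n$ of them. A nonzero polynomial of degree $d$ vanishes at no more than $dK^{n-1}$ vertices.

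*Proof.* We show by induction that an irreducible complex variety $Y$ of dimension $k$ contains at most $K^k\deg Y$ vertices. This is clear for $k=0$. For $k>0$, each vertex in $Y$ lies on one of the hyperplanes that does not contain $Y$. Each such section of $Y$ has components of dimension $k-1$ and of total degree at most $\deg Y$, by (F3). This gives the induction step. Now apply the bound to the components of the zero set of the polynomial. ∎

### B. The system

Identify $\mathbb R^n$ with the algebra $\mathbb R[t]/(t^n+1)$, using the basis $1,t,\dots,t^{n-1}$. Multiplication by $t$ is a signed cyclic shift, so $\|ax\|\le\|a\|_1\|x\|$. Let $\nu(x)$ be the determinant of multiplication by $x$. It is a multiplicative polynomial of degree $n$, and $x$ is a unit exactly when $\nu(x)\ne0$.

Let $\tau(x)$ be the sum of the coordinates of $x$, and let $H=\{\tau=1\}$. The bilinear form $\tau(xy)$ is nondegenerate. Indeed, its Gram matrix has entry $1$ in position $(i,k)$ if $i+k<n$, and $-1$ otherwise. Its first row and the differences of consecutive rows span $\mathbb R^n$. Consequently, a unit $x$ is determined by the hyperplane $xH=\{y\mid\tau(y/x)=1\}$.

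For $\varepsilon\in(0,1/2]$, set

$$\eta=\frac{\varepsilon}{4n},\qquad \Lambda=\{a\in H\mid a_i\ge-\eta\text{ for all }i\},\qquad r=\frac1{2+4(n-1)\eta},$$

and consider

$$F(x)=r\,x\Lambda. \tag{4}$$

The simplex $\Lambda$ has $n$ vertices, each of $1$-norm $1+2(n-1)\eta$. Hence (4) has the form (1), with $L=I$ and $\rho=1/2$. Moreover, $1/r\le2+\varepsilon\le2^{1+\varepsilon}$. We take $\Gamma_{\mathcal D}=1/2$ and $\Gamma_{\mathcal X}=2^{N-1}$.

The system has the following uniqueness property.

**(U)** *If $x$ is a unit and $F(x')$ contains $n$ linearly independent points of $rxH$, then $x'=x$.*

Indeed, multiplication by $x'$ is then onto, so $x'$ is a unit. The hyperplanes $rx'H$ and $rxH$ share $n$ independent points, so they coincide.

For $\mathbf v=(v_0,\dots,v_{n-1})$ near $(1,\dots,1)$, the linear equations

$$\tau(t^iv_iu)=1,\qquad i=0,\dots,n-1, \tag{5}$$

have a unique solution $u$, which is near $1$. Define $J(\mathbf v)=1/u$. Then $J(\mathbf v)H$ is the hyperplane through the points $t^iv_i$, and $J(w,\dots,w)=w$.

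By smoothness, there are $\delta_0\in(0,1/4]$ and an integer $B\ge1$, depending only on $n$, such that the following hold on the set $\max_i\|v_i-1\|\le\delta_0$:

- the $v_i$ are units, and the $t^iv_i$ are linearly independent;
- $J$ is defined and $B$-Lipschitz;
- $\|v_i/J(\mathbf v)-1\|\le B\max_k\|v_k-1\|$.

Put $\delta=\min(\delta_0,\eta/B)$ and $\mathcal U=\{v\mid\|v-1\|\le\delta\}$.

**Definition V.1.** A point $v$ is *$j$-marked* if, for every integer $k$, the state $r^{-j}t^kv$ is bisimilar only to itself.

**Proposition V.3.** If $v_0,\dots,v_{n-1}\in\mathcal U$ are $j$-marked, with $j\ge1$, then $J(\mathbf v)$ is $(j+1)$-marked.

*Proof.* The point $t^iv_i/J(\mathbf v)$ lies in $H$ and within distance $\eta$ of $t^i$, so it lies in $\Lambda$. Let $x=r^{-j-1}t^kJ(\mathbf v)$. Then $F(x)$ contains the $n$ linearly independent points $r^{-j}t^{k+i}v_i$. These lie outside the invariant set $\mathcal D$, so $x\notin\mathcal D$. Each of them is bisimilar only to itself. Any state bisimilar to $x$ must therefore have all of them as successors, and it equals $x$ by (U). ∎

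**Proposition V.4.** For any set $G_1\subset\mathcal U$ of $M_1$ points, there are at most $2n(n+1)M_1$ pairwise disjoint simplices in $\{1/2<\|x\|<2\}$ which, taken as the regions, make every point of $G_1$ $1$-marked.

*Proof.* Since $t^{2n}=1$, there are at most $2nM_1$ points $w=t^kv$ with $v\in G_1$. Each has norm in $[3/4,5/4]$ and lies in the relative interior of $F(w/r)=w\Lambda$.

For each $w$, choose affinely independent points $y_0,\dots,y_{n-1}\in w\Lambda$ near $w$, and a point $y_n$ in the relative interior of their convex hull. Make all these points distinct, over all $w$. Since $0\notin wH$, the points $y_0,\dots,y_{n-1}$ form a basis.

Let $h(y)=\tau(y/w)-1$. Choose a full-dimensional simplex $\mathcal R_i$ with vertex $y_i$, such that $h>0$ on $\mathcal R_i\setminus\{y_i\}$ for $i<n$, and $h<0$ on $\mathcal R_n\setminus\{y_n\}$. If the simplices are small enough, they are pairwise disjoint and lie in the stated set. Also, for any $z_i\in\mathcal R_i$, the points $z_0,\dots,z_{n-1}$ then form a basis, and $z_n=\sum_{i<n}\mu_iz_i$ with all $\mu_i>0$.

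Let $x'$ be bisimilar to $w/r$, which lies outside $\mathcal D$. Then $F(x')$ contains a point $z_i$ of each $\mathcal R_i$. Hence $x'$ is a unit and all $z_i$ lie in $rx'H$, which forces $\sum\mu_i=1$. Therefore

$$0\ge h(z_n)=\sum_{i<n}\mu_ih(z_i)\ge0.$$

It follows that $z_i=y_i$ for all $i$, and $x'=w/r$ by (U). ∎

### C. Growth of the quotient

Put $\gamma_1=\gamma/(4B)^n$, $\kappa=n^{n+1}/\gamma_1$, and $\delta_j=2^{-j-1}\delta/B$ for $j\geq1$. Let $G_1$ be a Cartesian grid of $M_1=g^n$ points in a cube of side $\delta_1$ that contains $1$, where

$$M_1\ge\max\{\gamma_1^{-2},\ (\kappa/\beta)^n,\ \kappa^{4n}\}. \tag{6}$$

This threshold does not depend on $\varepsilon$. We use the regions of Prop. V.4.

**Proposition V.5.** For every $j\ge1$, there is a set $G_j\subset\mathcal U$ of $M_j\ge M_1^{n^{j-1}/2}$ points, all $j$-marked, such that every nonzero polynomial of degree at most $n$ has at most $\kappa M_j^{1-1/n}$ zeros in $G_j$.

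*Proof.* We use induction, with three additional hypotheses:

- $G_j$ lies in a cube of side $\delta_j$;
- every point of $G_j$ is within distance $\delta_1+B\sum_{1\le i<j}\delta_i\le\delta$ of $1$;
- $\gamma_1M_j\ge(\gamma_1M_1)^{n^{j-1}}$.

By (6), the last hypothesis gives both $M_j\ge M_1$ and the stated bound on $M_j$. For $j=1$, a nonzero polynomial of degree at most $n$ has at most $ng^{n-1}$ zeros on the grid, by the Schwartz–Zippel lemma.

Given $G_j$, no hyperplane contains more than $\kappa M_j^{1-1/n}\le\beta M_j$ points of $t^iG_j$. Prop. V.1, applied to $P_i=t^iG_j$, gives $|J(G_j^n)|\ge\gamma M_j^n$. These points are $(j+1)$-marked by Prop. V.3.

Fix $w\in G_j$. Since $J(w,\dots,w)=w$, the set $J(G_j^n)$ lies in the cube of side $2B\delta_j$ centered at $w$. Divide this cube into $(4B)^n$ cubes of side $\delta_{j+1}$, and let $G_{j+1}$ consist of the points of $J(G_j^n)$ in a most populated one. The first two hypotheses then hold for $j+1$. Also $M_{j+1}\ge\gamma_1M_j^n$, so $\gamma_1M_{j+1}\ge(\gamma_1M_j)^n$.

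Finally, let $Q\ne0$ have degree at most $n$ and vanish at $x\in G_{j+1}$. By (5), $u=1/x$ is a vertex of the at most $nM_j$ hyperplanes $\{u\mid\tau(t^ivu)=1\}$, $v\in G_j$. It is also a zero of $\nu(u)^nQ(1/u)$. By Cramer's rule, this is a nonzero polynomial of degree at most $n^2$. Prop. V.2 bounds the number of such $x$ by

$$n^2(nM_j)^{n-1}\le\kappa M_{j+1}^{1-1/n}.\qquad∎$$

The classes found so far are single points. Two further steps produce classes with nonempty interior.

**Proposition V.6.** There is $c_2\ge1$, depending only on $n$, such that if $\Gamma_{\mathcal X}\ge c_2r^{-j-2}$, then at least $M_j^{1/n}/\kappa$ bisimilarity classes in $\mathcal X$ have nonempty interior.

*Proof.* By Prop. V.5, $\nu$ takes $K\ge M_j^{1/n}/\kappa$ values on $G_j$. They are positive, since $\mathcal U$ is a connected set of units containing $1$. Choose $w_1,\dots,w_K\in G_j$ with $\nu(w_1)<\dots<\nu(w_K)$.

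The states that can reach $r^{-j}w_i$ in two transitions form the set

$$E_i=\{r^{-j-2}w_i/(ab)\mid a,b\in\Lambda\text{ are units}\}.$$

Since $w_i$ is $j$-marked, $E_i$ is a union of bisimilarity classes.

Let $a_*$ maximize $|\nu|$ on $\Lambda$. On $E_i$, we have

$$|\nu|\ge\theta_i:=r^{-n(j+2)}\nu(w_i)/\nu(a_*)^2,$$

and $\theta_1<\dots<\theta_K$. Put $\theta_{K+1}=\infty$. Since $|\nu(a_*)|\ge\nu(1)=1$ and $\|a_*\|_1\le2$, Cramer's rule bounds $1/a_*$ in terms of $n$ alone.

Choose distinct units $a,b$ near $a_*$ in the relative interior of $\Lambda$. The derivative of the product map $H\times H\to\mathbb R^n$ at $(a,b)$ has image $a\ker\tau+b\ker\tau$. If these two hyperplanes were equal, nondegeneracy of $\tau(xy)$ would make $a$ and $b$ proportional, and hence equal. The derivative is therefore onto, and $x_i=r^{-j-2}w_i/(ab)$ is an interior point of $E_i$.

For $a,b$ close enough to $a_*$, we have $|\nu(x_i)|<\theta_{i+1}$ and $\|x_i\|<c_2r^{-j-2}$, for a suitable $c_2$. Thus $E_i\setminus\bigcup_{l>i}E_l$ contains a neighborhood of $x_i$ lying in $\mathcal X$. These $K$ sets are disjoint unions of classes. By Thm. IV.1, the classes in $\mathcal X$ are semialgebraic and finite in number, so each of the $K$ sets contains one with nonempty interior. ∎

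**Theorem V.1.** For $m,n\ge2$, there are positive constants $c_-,p_0,N_0$, depending only on $m,n$, with the following property. For every $p\ge p_0$ and $\varepsilon\in(0,1/2]$, there are a system (1) and regions, with $L=I$, $\rho=\Gamma_{\mathcal D}=1/2$ and at most $p$ facets, such that for every $N\ge N_0$ at least

$$p^{\,c_-q^{(1-\varepsilon)N}}$$

bisimilarity classes in $\mathcal X=\{\|x\|\le2^{N-1}\}$ have nonempty interior. Consequently, for $p\ge p_0$ and $N\ge N_0$, the answer to Problem III.1 is $p^{\Theta(q^N)}$.

*Proof.* First let $m=n$. The construction uses at most $2n+2n(n+1)^2g^n$ facets. Take the largest $g$ for which this number is at most $p$. If $p_0$ is large, then (6) holds and $M_1\ge\sqrt p$.

Let

$$j=\lfloor(1-\varepsilon)N\rfloor-3-\lceil\log_2c_2\rceil,$$

which is positive for $N\ge N_0$ if $N_0$ is large. Since $1/r\le2^{1+\varepsilon}$, we have $c_2r^{-j-2}\le2^{N-1}$. By Props. V.5 and V.6 and by (6), the number of classes with nonempty interior is at least

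$$M_1^{n^{j-2}/2}/\kappa\ \ge\ M_1^{n^{j-2}/4}\ \ge\ p^{\,n^{j-2}/8}.$$

This is the required bound.

If $m>n$, repeat one of the matrices. If $m<n$, carry out the construction in $\mathbb R^m$. Then replace each $A_i$ by $A_i\oplus0$ and each region $\mathcal R$ by $\mathcal R\times[-1/2,1/2]^{n-m}$. This multiplies the number of facets by at most a constant. Every state $(\xi,\zeta)$ with $\|\zeta\|\le1/2$ is bisimilar to the state $\xi$ of the smaller system, so the bound carries over after adjusting $c_-$ and $p_0$.

For the last assertion, take $\varepsilon=1/N$ and combine the bound with Thm. IV.1. ∎

**Example V.1 (Example III.1 continued).** The matrices of Example III.1 are those of (4) for $n=2$ and $\varepsilon=1/2$. With a fixed finite set of triangles as regions, their convex hull therefore needs $2^{\Omega(2^{N/2})}$ states. The switched system with the same modes and regions needs $O(4^N)$.

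Here the algebra is $\mathbb C$. For $v\in G_1$, the set $\operatorname{Pre}(\{v/r\})=\{r^{-2}v/a\mid a\in\Lambda\}$ is a circular arc, and it lies in $\mathcal X$ for $N\ge5$. It is a union of classes of every bisimulation. An arc is not a finite union of semi-linear sets, so for $N\geq5$ no finite bisimulation has only semi-linear classes.

## VI. LINEAR-TIME SYNTHESIS AND VERIFICATION

The problems solved in [1] ask whether some trajectory, or every trajectory, from a given state satisfies a co-safe LTL formula. The answers depend only on the *language* of the state, which is the set of observation words it can generate. Languages are far fewer than bisimilarity classes in the worst case.

**Proposition VI.1.** For fixed $m,n,p$, the states of $\mathcal X$ have at most $2^{O(N)}$ distinct languages. There is a transition system with $2^{O(N)}$ states in which each of them is the language of some state.

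*Proof.* Every trajectory from $\mathcal X$ lies in $\mathcal D$ from time $N$ on. Its word is therefore determined by the signs of the affine facet functions at times $0,\dots,N$. There are at most $3^{p(N+1)}$ such patterns. Since $\mathcal D$ is invariant, we may use the trajectories of (1) in place of those of the embedding.

Fix a pattern. Introduce the later states as unknowns, write the convex weights as squares, and express each strict inequality $\pm h>0$ as $\pm hs^2=1$ with a new variable $s$. Summing the squares of all equations gives one equation of degree at most six, in the initial state and $O(N)$ further variables.

Eliminating $k$ existential variables from one equation of bounded degree, with $n$ free variables and $n$ fixed, gives a description by $2^{O(k)}$ polynomials of degree $2^{O(k)}$ [7, Ch. 14]. Over all patterns, we obtain $2^{O(N)}$ polynomials of degree $2^{O(N)}$ whose signs determine the language. Now $s$ polynomials of degree at most $d$ realize $(sd)^{O(n)}$ sign conditions on $\mathbb R^n$ [7, Ch. 7]. This proves the first assertion.

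For the second, take the disjoint union of the depth-$N$ prefix trees of these languages, and add a self-loop at each leaf. ∎

## VII. CONCLUSIONS

We showed that the finiteness theorem of [1] extends from a switched linear system to the convex hull of its modes, and that the worst-case size of the smallest quotient becomes $p^{\Theta(\min(m,n)^N)}$. Polytopic operations no longer suffice, even in the plane. Linear-time specifications still admit exact abstractions of singly exponential size, but in general these cannot be bisimulation quotients. The lower bound uses a large constant number of regions in special position, and we have not determined the growth for generic matrices and regions.

## REFERENCES

[1] E. Aydin Gol, X. Ding, M. Lazar, and C. Belta, "Finite bisimulations for switched linear systems," *IEEE Conf. on Decision and Control*, 2012. arXiv:1208.5471.

[2] E. Aydin Gol, X. Ding, M. Lazar, and C. Belta, "Finite bisimulations for switched linear systems," *IEEE Trans. Automatic Control*, vol. 59, pp. 3122–3134, 2014.

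[3] X. Ding, M. Lazar, and C. Belta, "Formal abstraction of linear systems via polyhedral Lyapunov functions," arXiv:1203.6408, 2012.

[4] A. Girard, G. Pola, and P. Tabuada, "Approximately bisimilar symbolic models for incrementally stable switched systems," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[5] M. Korovina and N. Vorobjov, "Upper and lower bounds on sizes of finite bisimulations of Pfaffian hybrid systems," *Computability in Europe*, 2006.

[6] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," *J. Symbolic Computation*, vol. 5, 1988.

[7] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[8] J. Cooper and M. Walters, "Iterated point-line configurations grow doubly-exponentially," arXiv:0807.1549, 2008.

[9] J. Beck, "On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry," *Combinatorica*, vol. 3, 1983.

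[10] A. Gabrielov and N. Vorobjov, "Approximation of definable sets by compact families, and upper bounds on homotopy and homology," *J. London Math. Soc.*, vol. 80, 2009.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[12] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[13] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoretical Computer Science*, vol. 24, 1983.

[14] E. Szemerédi and W. T. Trotter, "Extremal problems in discrete geometry," *Combinatorica*, vol. 3, 1983.
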